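# A Short Proof of the Initialization Guarantee for Exponential Spectral Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Exponential spectral pursuit (ESP) estimates an $n$-dimensional $k$-sparse signal $\mathbf x$ from the magnitudes of complex Gaussian measurements. The main theorem of Xu, Zhang and Wang (2024) states that it reaches any fixed relative accuracy with on the order of $(k/s)\log n$ samples, where $s=|x_{\max}|^2/\|\mathbf x\|^2$. We give a short, self-contained proof, consisting of one concentration bound and one deterministic inequality for each of the three steps of ESP. It needs no covering net, sample splitting or external perturbation theorem. The failure probability is at most $\exp(-c_\delta s^2m)$ for accuracy $\delta$ and $m$ samples, and we show that the factor $s^2$ cannot be improved.

## 1. Introduction

In sparse phase retrieval, a nonzero signal $\mathbf x\in\mathbb C^n$ with at most $k$ nonzero entries is observed through

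$$y_j=|\mathbf a_j^*\mathbf x|,\qquad j=1,\dots,m, \tag{1}$$

where the $\mathbf a_j$ are independent standard complex Gaussian vectors. Non-convex solvers need a starting point within distance $\delta\|\mathbf x\|$ of $\mathbf x$, up to a global phase. The classical way to find one, used for instance by Wang et al. (2018), costs $m=\Omega(k^2\log n)$ samples.

Fewer samples suffice when the largest entry $x_{\max}$ carries a sizeable share

$$s:=\frac{|x_{\max}|^2}{\|\mathbf x\|^2}\in\Big[\frac1k,1\Big] \tag{2}$$

of the energy. For real measurements, Wu & Rebeschini (2021) obtained

$$m=\Omega\Big(\max\Big\{\frac ks\log n,\ \sqrt{\frac ks}\,\log^3 n\Big\}\Big) \tag{3}$$

under a condition on the smallest nonzero entry, which Cai et al. (2023) removed. Xu et al. (2024) then introduced ESP, which is built on the exponential spectrum of Gao & Xu (2017). Their main result, Theorem 3.6, says that ESP succeeds, except with probability exponentially small in $m$, once

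$$m=\Omega\Big(\frac ks\log n\Big). \tag{4}$$

Their proof analyzes each step probabilistically and rests on nine auxiliary lemmas. The bound (4) is also a special case of the result of Xu, Zhang & Wang (2025) on a generalization of ESP. That analysis again proceeds step by step, splits the samples into four batches, and gives success probability $1-n^{-c}$.

In this paper, we reprove the theorem for the unmodified algorithm. The proof is simpler in three ways. First, a single concentration bound serves all three steps. Second, this bound comes from testing one random direction, so no net is needed. Third, the support and the eigenvector are each handled in a few lines, without separating large entries from small ones. The closest precedent is the work of Xu, Wang & Eldar (2025) on sparse principal component analysis, which also argues deterministically from a bound on principal submatrices. Section 3.6 records the origin of each ingredient.

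Section 2 recalls ESP, Section 3 proves the theorem and discusses its sharpness, and Section 4 concludes. The probabilistic calculations are given in full in Appendices A and B.

## 2. Algorithm

We assume $n\ge2$ and $1\le k\le n$, and write $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$, the vector $\mathbf u_I$ agrees with $\mathbf u$ on $I$ and vanishes elsewhere. Likewise, $\mathbf A_I$ agrees with $\mathbf A$ on $I\times I$ and vanishes elsewhere. The vectors supported in $I$ form the space $\mathbb C^I$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The real and imaginary parts of $\mathbf a_j$ are independent $\mathcal N(\mathbf 0,\frac12\mathbf I)$ vectors. Hence $|\mathbf a_j^*\mathbf u|^2$ is a standard exponential variable for every unit vector $\mathbf u$, and the components of $\mathbf a_j$ along orthogonal directions are independent.

ESP works with the spectrum

$$\mathbf L:=\frac1m\sum_{j=1}^m\Big(\frac12-e^{-y_j^2/\lambda^2}\Big)\mathbf a_j\mathbf a_j^*,\qquad \lambda:=\Big(\frac1m\sum_{j=1}^m y_j^2\Big)^{1/2}. \tag{5}$$

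> **Algorithm 1** Exponential Spectral Pursuit (Xu et al., 2024)
>
> **Input:** $k$ and $(\mathbf a_j,y_j)_{j=1}^m$.
>
> **Step 1:** Let $i_{\max}$ maximize $L_{ii}$ over $i\in[n]$.
>
> **Step 2:** Let $S$ index the $k$ entries of largest modulus in column $i_{\max}$ of $\mathbf L$.
>
> **Step 3:** Let $\mathbf v$ be a unit eigenvector for the largest eigenvalue of $\mathbf L_S$.
>
> **Output:** $\mathbf z=\lambda\mathbf v$.

Ties may be broken arbitrarily. Multiplying $\mathbf x$ by a positive number leaves $\mathbf L$ unchanged and multiplies $\mathbf z$ by that number. We therefore **assume $\|\mathbf x\|=1$** in all proofs, and define the Hermitian error matrix $\mathbf\Delta$ by

$$4\mathbf L=\mathbf x\mathbf x^*+\mathbf\Delta. \tag{6}$$

If $\mathbf\Delta$ were zero, Step 1 would locate $x_{\max}$, Step 2 would read a nonzero multiple of $\mathbf x$, and Step 3 would return the direction of $\mathbf x$. We shall bound the effect of $\mathbf\Delta$ on each step.

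## 3. Main results

### 3.1. Preliminaries

The distance up to a global phase is

$$\operatorname{dist}(\mathbf z,\mathbf x):=\min_{\phi\in\mathbb R}\|\mathbf z-e^{\mathrm i\phi}\mathbf x\|.$$

We measure $\mathbf\Delta$ by its sparse spectral norms

$$\tau_r:=\max_{I\subseteq[n],\ |I|\le r}\|\mathbf\Delta_I\|,$$

which are nondecreasing in $r$. The following is the only probabilistic statement that the theorem requires. It is proved in Appendix A.1.

**Proposition 3.1.** *Let $r\ge1$ be an integer and $0<t\le\frac12$. If $m\ge80\,t^{-2}r\log n$, then with probability at least $1-\frac12e^{-mt^2/16}$,*

$$\tau_r\le20t\qquad\text{and}\qquad|\lambda^2-1|\le t.$$

The next three propositions hold for every Hermitian $\mathbf\Delta$. The dependence of $i_{\max}$ and $S$ on the samples thus needs no attention.

### 3.2. Step 1: Diagonal search

The first step finds an entry of nearly maximal size.

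**Proposition 3.2.** $|x_{i_{\max}}|^2\ge s-2\tau_1$.

*Proof.* Choose $l$ with $|x_l|^2=s$. By (6) and the choice of $i_{\max}$,

$$|x_{i_{\max}}|^2+\tau_1\ \ge\ 4L_{i_{\max}i_{\max}}\ \ge\ 4L_{ll}\ \ge\ s-\tau_1.\qquad\square$$

### 3.3. Step 2: Support recovery

It is enough to bound the total energy that $S$ misses.

**Proposition 3.3.** $|x_{i_{\max}}|\,\|\mathbf x_{S^c}\|\le\sqrt2\,\tau_{2k}$.

*Proof.* We may assume $x_{i_{\max}}\neq0$. Take a set $T\supseteq\operatorname{supp}(\mathbf x)$ of size $k$, so that $i_{\max}\in T$. Let $\mathbf q$ and $\mathbf h$ be column $i_{\max}$ of $4\mathbf L$ and of $\mathbf\Delta$, respectively. Then $\mathbf q=\overline{x_{i_{\max}}}\,\mathbf x+\mathbf h$.

Since $|T\setminus S|=|S\setminus T|$, the choice of $S$ gives $\|\mathbf q_{T\setminus S}\|\le\|\mathbf q_{S\setminus T}\|=\|\mathbf h_{S\setminus T}\|$. As $\mathbf x_{S^c}=\mathbf x_{T\setminus S}$, it follows that

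$$|x_{i_{\max}}|\,\|\mathbf x_{S^c}\|=\|(\mathbf q-\mathbf h)_{T\setminus S}\|\le\|\mathbf h_{S\setminus T}\|+\|\mathbf h_{T\setminus S}\|\le\sqrt2\,\|\mathbf h_{S\cup T}\|.$$

The vector $\mathbf h_{S\cup T}$ is a column of $\mathbf\Delta_{S\cup T}$, so its norm is at most $\tau_{2k}$. $\square$

### 3.4. Step 3: Signal estimation

The last step is controlled by projecting the eigenvector equation away from $\mathbf x$.

**Proposition 3.4.** $\operatorname{dist}(\mathbf v,\mathbf x)\le3\,(\|\mathbf x_{S^c}\|+\tau_k)$.

*Proof.* Put $\eta=\|\mathbf x_{S^c}\|+\tau_k$, and let $\mu$ be the largest eigenvalue of $4\mathbf L_S=\mathbf x_S\mathbf x_S^*+\mathbf\Delta_S$. The Rayleigh quotient in the direction of $\mathbf x_S$ (any direction if $\mathbf x_S=\mathbf 0$) gives

$$\mu\ge\|\mathbf x_S\|^2-\tau_k\ge1-\eta.$$

Apply the projection $\mathbf P=\mathbf I-\mathbf x\mathbf x^*$ to the equation $\mu\mathbf v=(\mathbf x_S^*\mathbf v)\mathbf x_S+\mathbf\Delta_S\mathbf v$. Because $\mathbf P\mathbf x_S=-\mathbf P\mathbf x_{S^c}$, we get $\mu\|\mathbf P\mathbf v\|\le\eta$. Since $\|\mathbf P\mathbf v\|\le1$,

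$$\|\mathbf P\mathbf v\|=\mu\|\mathbf P\mathbf v\|+(1-\mu)\|\mathbf P\mathbf v\|\le2\eta.$$

Finally,

$$\operatorname{dist}(\mathbf v,\mathbf x)^2=2-2|\mathbf x^*\mathbf v|\le2-2|\mathbf x^*\mathbf v|^2=2\|\mathbf P\mathbf v\|^2\le8\eta^2.\qquad\square$$

### 3.5. δ-neighbourhood initialization via ESP

We can now prove the theorem of Xu et al. (2024), including the dependence on $\delta$ stated in their equation (41).

**Theorem 3.5.** *There is an absolute constant $C$ with the following property. Let $\mathbf x\in\mathbb C^n$ be nonzero and $k$-sparse, and let $0<\delta\le1$. If*

$$m\ge C\,\delta^{-2}\,\frac{\|\mathbf x\|^2}{|x_{\max}|^2}\,k\log n, \tag{7}$$

*then ESP returns $\mathbf z$ with $\operatorname{dist}(\mathbf z,\mathbf x)<\delta\|\mathbf x\|$ with probability at least $1-e^{-cm}$, where $c=s\min\{s,\delta^2\}/C$.*

*Proof.* Take $C=10^7$, which we have not optimized. Apply Proposition 3.1 with

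$$(r,t)=\Big(1,\ \frac s{80}\Big)\qquad\text{and}\qquad(r,t)=\Big(2k,\ \frac{\delta\sqrt s}{200}\Big).$$

In both cases its hypothesis follows from (7) and $k\ge1/s$, and $t^2/16\ge c$. So with probability at least $1-e^{-cm}$,

$$\tau_1\le\frac s4,\qquad \tau_{2k}\le\frac{\delta\sqrt s}{10},\qquad|\lambda-1|\le|\lambda^2-1|\le\frac\delta{200}.$$

On this event, Proposition 3.2 gives $|x_{i_{\max}}|^2\ge s/2$. Proposition 3.3 then gives $\|\mathbf x_{S^c}\|\le\delta/5$. By Proposition 3.4,

$$\operatorname{dist}(\mathbf z,\mathbf x)\le|\lambda-1|+\operatorname{dist}(\mathbf v,\mathbf x)\le\frac\delta{200}+3\Big(\frac\delta5+\frac\delta{10}\Big)<\delta.\qquad\square$$

The case $\delta>1$ follows from the case $\delta=1$. Under (7), the failure bound $e^{-cm}$ is always at most $1/n$.

### 3.6. Discussion

**The exponent.** Xu et al. (2024) write the failure probability as $\exp(-c_\delta m)$. This notation suppresses a dependence on the signal: their estimates (48) and (49) have exponents of order $s^2m$, and their Lemma B.2 lets its constants depend on $s$. Theorem 3.5 makes the dependence explicit, with $c\ge\delta^2s^2/C$. The next proposition shows that nothing is lost. It is proved in Appendix A.2 and plays no part in the proof of the theorem.

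**Proposition 3.6.** *Fix $n\ge2k$ and a $k$-sparse signal $\mathbf x$ with $s\le\frac19$. For all sufficiently large $m$, the output of ESP is orthogonal to $\mathbf x$ with probability at least $\frac12e^{-9s^2m}$.*

An output orthogonal to $\mathbf x$ has $\operatorname{dist}(\mathbf z,\mathbf x)\ge\|\mathbf x\|$. Hence, for each fixed $\delta\le1$, the order $s^2$ of the exponent is optimal. In particular, signals with $s=1/k$ show that the statement would be false with an exponent depending on $\delta$ alone.

**Comparison with the original proof.** In Xu et al. (2024), Lemmas B.1–B.5 and B.7 treat the norm estimate, diagonal entries, their differences, column entries and sparse quadratic forms separately. Proposition 3.1 replaces all six. Proposition 3.3 makes their set $S_\gamma$ of large entries unnecessary. Proposition 3.4 replaces their Lemma B.9 and the calculation (45).

Using only quadratic forms also avoids a difficulty. Their displays (50) and (56) move the largest weight outside the modulus of a weighted sum, which is not valid in general when the terms can cancel. In our corresponding step, (10) below, the terms are nonnegative.

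**Origin of the ingredients.** The mean of the exponential spectrum, and the mean value estimate that replaces $\lambda$ by $\|\mathbf x\|$, are due to Gao & Xu (2017). Deterministic analysis through sparse spectral norms appears in Yuan & Zhang (2013). Xu, Wang & Eldar (2025) combine it with bounds on the energy retained by a selected support, for a different algorithm in the spiked covariance model.

The comparison of $T\setminus S$ with $S\setminus T$ is standard for hard thresholding; see Foucart (2011). Proposition 3.4 is a rank-one form of the argument of Davis & Kahan (1970). Testing an extreme eigenvalue with a random vector is an idea from numerical analysis (Dixon, 1983). Lemma B.1 is a case of Bernstein's inequality, and Proposition 3.6 uses the classical change-of-measure method. Our contribution is the short route through these ideas, together with the sharp order of the exponent.

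## 4. Conclusion

The guarantee for ESP follows from two estimates on the error matrix, $\tau_1\lesssim s$ and $\tau_{2k}\lesssim\delta\sqrt s$, along with the accuracy of $\lambda$. One elementary concentration bound supplies all of them. The second estimate determines the sample size $\delta^{-2}(k/s)\log n$. For fixed $\delta$, the first determines the exponent $s^2m$ of the failure probability, whose order is optimal.

## A. Proofs of Propositions

The two scalar lemmas used here are proved in Appendix B.

### A.1. Proof of Proposition 3.1

*Proof.* Since $\tau_r=\tau_n$ for $r>n$, we may assume $r\le n$. Fix $I\subseteq[n]$ with $|I|=r$. Draw $\mathbf u$ uniformly from the unit sphere of $\mathbb C^I$, independently of the samples.

Condition on the samples, and let $\mathbf w\in\mathbb C^I$ be a unit eigenvector of $\mathbf\Delta_I$ whose eigenvalue has modulus $\|\mathbf\Delta_I\|$. Splitting $\mathbf u$ along $\mathbf w$ and its orthogonal complement gives

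$$|\mathbf u^*\mathbf\Delta\mathbf u|\ge\big(2|\mathbf w^*\mathbf u|^2-1\big)\|\mathbf\Delta_I\|.$$

Since $\mathbf u$ is a normalized complex Gaussian vector, $|\mathbf w^*\mathbf u|^2$ has the law of $\xi_1/(\xi_1+\dots+\xi_r)$, where the $\xi_l$ are independent standard exponentials. It is therefore at least $\frac34$ with probability

$$\mathbb P\big(\xi_1\ge3(\xi_2+\dots+\xi_r)\big)=\mathbb E\,e^{-3(\xi_2+\dots+\xi_r)}=4^{1-r}.$$

When this happens, $|\mathbf u^*\mathbf\Delta\mathbf u|\ge\frac12\|\mathbf\Delta_I\|$. Averaging over the samples, and then applying Lemma B.2 conditionally on $\mathbf u$, we obtain

$$4^{1-r}\,\mathbb P\big(\|\mathbf\Delta_I\|>20t\big)\le\mathbb P\big(|\mathbf u^*\mathbf\Delta\mathbf u|>10t\big)\le6e^{-mt^2/8}.$$

The maximum defining $\tau_r$ is attained on a set of size $r$, and there are at most $n^r$ such sets. Lemma B.1 also gives $\mathbb P(|\lambda^2-1|>t)\le2e^{-mt^2/8}$. The total failure probability is thus at most

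$$\Big(\frac32(4n)^r+2\Big)e^{-mt^2/8}\le2(4n)^re^{-mt^2/8}\le\frac12n^{5r}e^{-mt^2/8}\le\frac12e^{-mt^2/16},$$

where we used $n\ge2$ and $mt^2\ge80r\log n$. $\square$

### A.2. Proof of Proposition 3.6

*Proof.* We alter the law of the samples slightly, so that the spectrum acquires a false spike. Choose a set $J$ of $k$ indices disjoint from $\operatorname{supp}(\mathbf x)$, and an index $p\in J$. Since $k\ge1/s\ge9$, there is a unit vector $\mathbf u$ with support exactly $J$ and $|u_p|^2=\frac12$, and its other entries are smaller in modulus.

For a standard complex Gaussian vector $\mathbf a$, the variables

$$W=\tfrac12-e^{-|\mathbf a^*\mathbf x|^2},\qquad V=\tfrac12-e^{-|\mathbf a^*\mathbf u|^2}$$

are independent and uniform on $[-\frac12,\frac12]$. Thus $\rho(\mathbf a):=1+36sWV$ takes values in $[0,2]$, with $\mathbb E\rho=1$ and $\mathbb E\rho^2=1+9s^2$. Let $\mathbb Q$ be the law under which the $\mathbf a_j$ are independent, each with density $\rho$ relative to the Gaussian law.

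In an orthonormal basis containing $\mathbf x$ and $\mathbf u$, the matrices $\mathbb E[W\mathbf a\mathbf a^*]$ and $\mathbb E[W^2V\mathbf a\mathbf a^*]$ are diagonal by phase symmetry. We have $\mathbb EW=\mathbb EV=0$, $\mathbb EW^2=\frac1{12}$ and $\mathbb E[W|\mathbf a^*\mathbf x|^2]=\mathbb E[V|\mathbf a^*\mathbf u|^2]=\frac14$. So these matrices equal $\frac14\mathbf x\mathbf x^*$ and $\frac1{48}\mathbf u\mathbf u^*$, and

$$\mathbb E\big[\rho\,|\mathbf a^*\mathbf x|^2\big]=1,\qquad4\,\mathbb E[\rho W\mathbf a\mathbf a^*]=\mathbf x\mathbf x^*+3s\,\mathbf u\mathbf u^*.$$

By the law of large numbers and (9) below, $\lambda\to1$ and $4\mathbf L\to\mathbf x\mathbf x^*+3s\,\mathbf u\mathbf u^*$ in $\mathbb Q$-probability as $m\to\infty$.

The limit has its unique largest diagonal entry $3s/2$ at $p$, and its $p$-th column has support exactly $J$. Hence the event $F=\{S=J,\ L_{pp}>0\}$ satisfies $\mathbb Q(F)\to1$. On $F$, the largest eigenvalue of $\mathbf L_S$ is positive, so $\mathbf z$ is supported in $J$ and is orthogonal to $\mathbf x$. By the Cauchy–Schwarz inequality,

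$$\mathbb Q(F)^2=\Big(\mathbb E\Big[\mathbf 1_F\prod_{j=1}^m\rho(\mathbf a_j)\Big]\Big)^2\le\mathbb P(F)\,(1+9s^2)^m.$$

Therefore $\mathbb P(F)\ge\frac12e^{-9s^2m}$ for all large $m$. $\square$

## B. Auxiliary lemmas

**Lemma B.1.** *Let $X_1,\dots,X_m$ be independent copies of a real random variable $X$ with $|X|\le\xi$, where $\xi$ is standard exponential. For $0<t\le1$,*

$$\mathbb P\Big(\Big|\frac1m\sum_{j=1}^mX_j-\mathbb EX\Big|>t\Big)\le2e^{-mt^2/8}.$$

*Proof.* We have $\mathbb E|X|^p\le p!$. Hence, for $|\theta|\le\frac12$,

$$\mathbb Ee^{\theta X}\le1+\theta\,\mathbb EX+\sum_{p\ge2}|\theta|^p\le e^{\theta\mathbb EX+2\theta^2}.$$

Markov's inequality for $\exp\big(\theta\sum_j(X_j-\mathbb EX)\big)$ with $\theta=\pm t/4$ bounds each tail by $e^{-mt^2/8}$. $\square$

**Lemma B.2.** *For a fixed unit vector $\mathbf u\in\mathbb C^n$ and $0<t\le\frac12$,*

$$\mathbb P\big(|\mathbf u^*\mathbf\Delta\mathbf u|>10t\big)\le6e^{-mt^2/8}.$$

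*Proof.* Put $\xi_j=|\mathbf a_j^*\mathbf u|^2$ and $W_j=\frac12-e^{-y_j^2}$. Since $y_j^2$ is standard exponential, $|W_j|\le\frac12$, $\mathbb EW_j=0$ and $\mathbb E[W_jy_j^2]=\frac14$. The variable $\mathbf a_j^*\mathbf u$ is the sum of $(\mathbf x^*\mathbf u)\,\mathbf a_j^*\mathbf x$ and a centered variable independent of $\mathbf a_j^*\mathbf x$. Expanding its squared modulus gives $\mathbb E[W_j\xi_j]=\frac14|\mathbf x^*\mathbf u|^2$.

Apply Lemma B.1 to $y_j^2$, $\xi_j$ and $W_j\xi_j$. With probability at least $1-6e^{-mt^2/8}$,

$$|\lambda^2-1|\le t,\qquad\frac1m\sum_j\xi_j\le\frac32,\qquad\Big|\frac1m\sum_jW_j\xi_j-\frac14|\mathbf x^*\mathbf u|^2\Big|\le t. \tag{8}$$

For $b\ge\frac12$, the derivative of $b\mapsto e^{-y^2/b}$ is $b^{-1}(y^2/b)e^{-y^2/b}$, which lies in $[0,2/e]$. Therefore

$$\big|e^{-y_j^2/\lambda^2}-e^{-y_j^2}\big|\le|\lambda^2-1|\qquad\text{whenever }\lambda^2\ge\tfrac12. \tag{9}$$

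On the event (8), this yields

$$\Big|\mathbf u^*\mathbf L\mathbf u-\frac1m\sum_jW_j\xi_j\Big|\le\frac tm\sum_j\xi_j\le\frac{3t}2. \tag{10}$$

Combining (6), (8) and (10), we conclude that $|\mathbf u^*\mathbf\Delta\mathbf u|\le4\big(t+\frac{3t}2\big)=10t$. $\square$
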